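# The whole spectrum of the random scan Gibbs sampler under Dobrushin's uniqueness condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a strictly positive Gibbs measure on a finite product space that satisfies Dobrushin's uniqueness condition with constant $r<1$. We prove that each eigenvalue of the random scan Gibbs sampler lies within $r\min(\beta,1-\beta)$ of the corresponding eigenvalue $\beta$ for independent coordinates. We also give a version for hard constraints. On a Polish spin space, under the Wasserstein form of the condition, the $L^2$ spectrum lies in the union of the same intervals. For the uniform scan, no point of this union can be removed.

## 1 Introduction

Let $\mu$ be a Gibbs measure on $E^N$, and write $\mu_i(\cdot|x)$ for the conditional law of $x^i$ given the other coordinates. Integrating the $i$-th variable against this law defines an orthogonal projection $P_i$ of $L^2(\mu)$. At each step the random scan Gibbs sampler selects a coordinate $i$ with probability $p_i>0$ and redraws it from $\mu_i(\cdot|x)$. Its transition operator is
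$$P=\sum_{i=1}^N p_iP_i .$$
The scan is *uniform* if $p_i=1/N$ for all $i$.

When the coordinates are independent, the $P_i$ commute. For the uniform scan and $q$ values per coordinate, $I-P$ then has the eigenvalues $k/N$, $0\le k\le N$, with multiplicities $\binom Nk(q-1)^k$. Under Dobrushin's condition with constant $r<1$, Wang [12] proved that the uniform scan converges in the Wasserstein metric at rate $1-(1-r)/N$. The corresponding spectral gap is due to Wu [13]. Thus the interaction lowers the first level $1/N$ by at most a factor $1-r$.

We ask what happens to the other levels. For example, how many modes can be as slow as the rate in [12]? For finite $E$ and strictly positive $\mu$, we show that the ordered eigenvalues $\lambda_a$ of $I-P$ and their counterparts $t_a$ for independent coordinates satisfy
$$|\lambda_a-t_a|\le r\min(t_a,1-t_a)\qquad\text{for every }a. \tag{1.1}$$
This holds for every $r<1$. It does not involve $N$, $q$, the range of the interaction, or a lower bound on the conditional probabilities.

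Several earlier results go beyond the spectral gap. The closest in aim is that of Chandrasekaran, Gaitonde, Moitra and Vasilyan [2, Section 10.3]. They use low-degree approximation to show that, for many high-temperature spin systems, the eigenvalues of Glauber dynamics grow as they do for product measures. Bands near the integers were found by perturbation methods for the stochastic Ising model at very high temperature [11] and for weakly perturbed commuting Hamiltonians [1]. Similar strips occur for walks on two-sided high-dimensional expanders when the expansion parameter is small in terms of the dimension [4, 7]. For diffusions, E. Milman [10] compared all eigenvalues for a strongly log-concave measure with the Gaussian ones. The point of (1.1) is that it is two-sided, has the optimal constant, and holds up to Dobrushin's threshold.

Our method builds on Kassabov's work on angles between subspaces [6], which bounds the gap of a sum of projections. Gap estimates and spectral independence under related pairwise conditions appear in [8, 9]. We use Kassabov's three-subspace estimate to run a Gram–Schmidt procedure that turns the $P_i$ into commuting projections. This gives the lower bounds on the eigenvalues. The upper bounds come from a Bernstein inequality for sums of functions of few coordinates.

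Section 2 states the results and Section 3 contains the proofs.

## 2 Main results

The setting is that of [12]. The space $E$ is Polish, $d$ is a lower semi-continuous metric on it, and $W_{1,d}$ is the associated $L^1$-Wasserstein distance. Each kernel $\mu_i(\cdot|x)$ is defined for every $x\in E^N$ and does not depend on $x^i$. These kernels and the one-dimensional marginals of $\mu$ are assumed to have finite first moments for $d$. The Dobrushin matrix $C=(c_{ij})$ is given by
$$c_{ij}=\sup\frac{W_{1,d}(\mu_i(\cdot|x),\mu_i(\cdot|y))}{d(x^j,y^j)},$$
where the supremum is over pairs $x,y$ that differ exactly at coordinate $j$. Throughout we assume that the entries of $C$ are finite and that its spectral radius satisfies
$$\rho(C)<1. \tag{H}$$
Each of the conditions $r_\infty:=\max_i\sum_jc_{ij}<1$ and $r_1:=\max_j\sum_ic_{ij}<1$ used in [12] implies (H).

Let $r$ be the largest eigenvalue of the symmetric matrix $(\sqrt{c_{ij}c_{ji}})_{i,j}$. This symmetrization does not increase the spectral radius of a nonnegative matrix [9, Lemma 2.5], so
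$$r\le\rho(C)\le\min(r_1,r_\infty).$$
For $S\subset\{1,\dots,N\}$ put $p(S)=\sum_{i\in S}p_i$ and $x^S=(x^i)_{i\in S}$. Norms, spectra and operator inequalities refer to $L^2(\mu)$.

**Theorem 2.1 (Two inequalities).** *Assume (H).*

*(a) There are commuting orthogonal projections $\widetilde P_1,\dots,\widetilde P_N$ of $L^2(\mu)$ such that $\widetilde P=\sum_ip_i\widetilde P_i$ satisfies*
$$(1-r)\widetilde P\le P\le rI+(1-r)\widetilde P .$$

*(b) Let $t\ge0$ and $f=\sum_{p(S)\le t}f_S$, where $f_S\in L^2(\mu)$ depends only on $x^S$. Then*
$$\|(I-P)f\|\le(1+r)\,t\,\|f\|.$$
*In particular, if $f$ is a sum of square-integrable functions of at most $k$ coordinates each, then*
$$\sum_{i=1}^N\int\operatorname{Var}_{\mu_i(\cdot|x)}(f)\,\mu(dx)\le(1+r)\,k\operatorname{Var}_\mu(f).$$

The $\widetilde P_i$ are not claimed to be Markov operators.

When $E$ is finite, let $\Omega$ be the support of $\mu$, put $\Omega_T=\{x^T:x\in\Omega\}$ with $|\Omega_\emptyset|=1$, and define
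$$h_S=\sum_{T\subset S}(-1)^{|S\setminus T|}\,|\Omega_T| .$$
If $|E|=q$ and $\mu$ is strictly positive, then $h_S=(q-1)^{|S|}$.

**Theorem 2.2 (All eigenvalues).** *Assume (H) and $|E|=q<\infty$.*

*(a) We have $0\le h_S\le(q-1)^{|S|}$ and $\sum_Sh_S=|\Omega|$.*

*(b) Let $\lambda_1\le\dots\le\lambda_{|\Omega|}$ be the eigenvalues of $I-P$. Let $t_1\le\dots\le t_{|\Omega|}$ be the numbers $p(S)$, each repeated $h_S$ times. Then*
$$|\lambda_a-t_a|\le r\min(t_a,1-t_a),\qquad 1\le a\le|\Omega| .$$

For general $E$ we locate the spectrum as a set. For $s\in[0,1)$ and $t\in[0,1]$, let
$$J_s(t)=\{\lambda\in\mathbb R:|\lambda-t|\le s\min(t,1-t)\}.$$

**Theorem 2.3 (Spectral bands).**

*(a) Under (H), the spectrum of $I-P$ is contained in $\bigcup_SJ_r(p(S))$.*

*(b) Let the scan be uniform and $s\in[0,1)$. Every point of $\bigcup_{k=0}^NJ_s(k/N)$ is an eigenvalue of $I-P$ for some strictly positive $\mu$ on $\{-1,1\}^N$ with $r_1=r_\infty\le s$.*

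**Corollary 2.4 (Convergence rates).** *Assume (H) and $|E|=q<\infty$, and let the scan be uniform.*

*(a) For $1\le k\le N$ there is a $P$-invariant subspace of $L^2(\mu)$, of codimension at most $\sum_{l<k}\binom Nl(q-1)^l$, on which*
$$\|P^mf\|\le\Big(1-\frac{k(1-r)}N\Big)^m\|f\|,\qquad m\ge1 .$$

*(b) For $m\ge1$,*
$$\int\chi^2\big(P^m(x,\cdot)\,\big|\,\mu\big)\,\mu(dx)\le\Big(1+(q-1)e^{-2m(1-r)/N}\Big)^N-1 .$$

**Remark 2.5.** For the uniform scan, the bands $k$ and $k+1$ are disjoint whenever $r<1/(2k+1)$, whatever $N$ is. For example, let $|E|=q$, $\mu>0$ and $r<1/3$. Then $N(I-P)$ has exactly $N(q-1)$ eigenvalues in $[1-r,1+r]$, and all its other nonzero eigenvalues are at least $2(1-r)$.

**Remark 2.6.** Take the hard-core model with fugacity $z$ on a graph with adjacency matrix $A$. For the discrete metric, $C=\frac z{1+z}A$. Also $h_S=1$ if $S$ is an independent set, and $h_S=0$ otherwise. So if $r=\frac z{1+z}\rho(A)<1$ and the scan is uniform, the eigenvalues of $N(I-P)$ can be indexed by the independent sets, with the one indexed by $S$ lying in $[(1-r)|S|,(1+r)|S|]$.

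**Remark 2.7.** The proofs use the numbers $\sqrt{c_{ij}c_{ji}}$ only as upper bounds for the cosines of the angles between the ranges of $P_i$ and $P_j$. Theorems 2.1 and 2.3(a) therefore hold without (H) if $r$ denotes the norm of the matrix of these cosines, with zero diagonal, and $r<1$. So do Theorem 2.2 and Corollary 2.4 when $\mu>0$. This is the kind of pairwise condition studied in [6, 8, 9].

## 3 Proofs of the main results

All projections below are orthogonal projections of a real Hilbert space $\mathcal H$. Write $A\wedge B$ for the projection onto $\operatorname{Ran}A\cap\operatorname{Ran}B$, and put
$$c(A,B)=\|AB-A\wedge B\|.$$
This is the cosine of the Friedrichs angle. It is the least constant $c\ge0$ such that $|\langle u,v\rangle|\le c\|u\|\|v\|$ whenever $u\in\operatorname{Ran}A$, $v\in\operatorname{Ran}B$, and one of the two is orthogonal to $\operatorname{Ran}(A\wedge B)$. We use the classical identity (see [6, Lemma 3.9])
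$$c(A,B)=c(I-A,I-B). \tag{3.1}$$

Fix $r\in[0,1)$. We call projections $Q_1,\dots,Q_N$ an *$r$-system with matrix $\theta$* if $\theta$ is symmetric, has nonnegative entries and zero diagonal, and satisfies
$$c(Q_i,Q_j)\le\theta_{ij}\quad(i\ne j),\qquad\lambda_{\max}(\theta)\le r .$$
By the Perron–Frobenius theorem, $\|\theta\|\le r$. Every subfamily is again an $r$-system. By (3.1), so is the *dual system* $P_i=I-Q_i$. We write
$$R_i=\operatorname{Ran}Q_i,\qquad M_i=\operatorname{Ran}P_i,\qquad Q_{ij}=Q_i\wedge Q_j,$$
$$R_S=\bigcap_{i\in S}R_i,\qquad F_S=\bigcap_{i\notin S}M_i,\qquad L=\sum_ip_iQ_i .$$
An empty intersection means $\mathcal H$, and $R_{ij}=R_i\cap R_j$. For the Gibbs sampler, $L=I-P$.

The first lemma is the usual passage from Lipschitz contraction to an $L^2$ bound, as in [13], applied to two coordinates.

**Lemma 3.1.** *Under (H), the projections $Q_i=I-P_i$ of $L^2(\mu)$ form an $r$-system with $\theta_{ij}=\sqrt{c_{ij}c_{ji}}$.*

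*Proof.* Let $\mathcal L$ be the space of bounded Borel functions that are Lipschitz for $d_1(x,y)=\sum_id(x^i,y^i)$. For a nonempty compact set $A\subset E^N$, the function $d_1(\cdot,A)$ is lower semi-continuous and vanishes exactly on $A$. Hence $(1-nd_1(\cdot,A))^+\in\mathcal L$ tends to $1_A$. By inner regularity, $\mathcal L$ is dense in $L^2(\mu)$.

Let $\delta_j(f)$ be the Lipschitz constant of $f\in\mathcal L$ in coordinate $j$. For $i\ne j$, the definition of $c_{ij}$ gives
$$\delta_i(P_if)=0,\qquad\delta_j(P_if)\le\delta_j(f)+c_{ij}\delta_i(f).$$
Thus $g_n=(P_iP_j)^nP_if$ does not depend on $x^i$, and $\delta_j(g_n)\le\theta_{ij}^{2n}\delta_j(P_if)$.

Let $\Pi$ be conditional expectation given the coordinates other than $i,j$, and set
$$T=P_iP_jP_i-\Pi=(P_jP_i-\Pi)^*(P_jP_i-\Pi).$$
Then $T^nf=g_n-\Pi g_n$ for $n\ge1$. Fix $e\in E$. Substituting $x^j=e$ in $g_n$ gives a function fixed by $\Pi$, so
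$$\langle f,T^nf\rangle\le\|f\|_\infty\|g_n-\Pi g_n\|_{L^1(\mu)}\le2\|f\|_\infty\,\theta_{ij}^{2n}\,\delta_j(P_if)\int d(x^j,e)\,\mu(dx).$$
The spectral measure of $f$ for the positive operator $T$ is therefore supported in $[0,\theta_{ij}^2]$. By density, $\|T\|\le\theta_{ij}^2\le r^2<1$.

A vector of $M_i\cap M_j$ orthogonal to $\operatorname{Ran}\Pi$ is fixed by $T$, and so is zero. Hence $\Pi=P_i\wedge P_j$ and $c(P_i,P_j)=\|T\|^{1/2}\le\theta_{ij}$. Now apply (3.1). ∎

We next modify $Q_2,\dots,Q_N$ so that they commute with $Q_1$. For $j\ge2$ define
$$Q_j'=Q_1\wedge Q_j+(P_1-P_1\wedge P_j). \tag{3.2}$$
The two terms project onto subspaces of $R_1$ and $M_1$ respectively. So $Q_j'$ is a projection commuting with $Q_1$, and
$$I-Q_j'=P_1\wedge P_j+(Q_1-Q_1\wedge Q_j). \tag{3.3}$$
Thus the operation commutes with passing to the dual system. For distinct $j,l\ge2$ put
$$s_j=\sqrt{1-\theta_{1j}^2},\qquad\theta'_{jl}=\frac{\theta_{jl}+\theta_{1j}\theta_{1l}}{s_js_l},\qquad\theta'_{jj}=0 .$$
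The angle bound in part (a) below is Kassabov's estimate [6, Section 4]. We include its proof.

**Lemma 3.2.** *Let $(Q_i)$ be an $r$-system with matrix $\theta$.*

*(a) The family $(Q'_j)_{j\ge2}$ is an $r$-system with matrix $\theta'$. So are its restrictions to $M_1$ and to $R_1$. The latter restriction is $(Q_{1j})_{j\ge2}$.*

*(b) For $f\in\mathcal H$ and $j\ge2$, we have $s_j\|Q'_jf\|\le\|Q_jf\|+\theta_{1j}\|Q_1f\|$.*

*Proof.* For $u\in R_j\ominus R_{1j}$ we have
$$\|Q_1u\|\le\theta_{1j}\|u\|,\qquad\|P_1u\|\ge s_j\|u\| . \tag{3.4}$$
Hence $G_j:=P_1R_j=P_1(R_j\ominus R_{1j})$ is closed. Its orthogonal complement in $M_1$ is $M_1\cap M_j$, so $\operatorname{Ran}Q'_j=R_{1j}\oplus G_j$.

(a) Take unit vectors $w_j\in G_j$ and $w_l\in G_l$ with $w_l\perp G_j\cap G_l$. By (3.4) we can write $w_j=P_1u$ and $w_l=P_1v$ with
$$u\in R_j\ominus R_{1j},\quad v\in R_l\ominus R_{1l},\quad\|u\|\le1/s_j,\quad\|v\|\le1/s_l .$$
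The vector $w_l$ lies in $M_1$, so it is orthogonal to $R_{1j}$. It is also orthogonal to $R_{jl}$, because $P_1R_{jl}\subset G_j\cap G_l$. Let $u'\in R_j$ be the component of $u$ orthogonal to the closure of $R_{1j}+R_{jl}$. Then
$$\langle w_j,w_l\rangle=\langle u,w_l\rangle=\langle u',w_l\rangle=\langle u',v\rangle-\langle Q_1u',Q_1v\rangle .$$
The right side has absolute value at most $(\theta_{jl}+\theta_{1j}\theta_{1l})\|u'\|\|v\|\le\theta'_{jl}$.

This proves the angle bound on $M_1$. Apply it to the dual system and use (3.3) and (3.1) to obtain the bound on $R_1$. The bound on $\mathcal H=M_1\oplus R_1$ follows.

It remains to bound $\lambda_{\max}(\theta')$. Given $y=(y_j)_{j\ge2}$, set $z_j=y_j/s_j$ for $j\ge2$ and $z_1=\sum_{j\ge2}\theta_{1j}z_j$. Expanding the quadratic forms gives
$$y^{\mathsf T}(I-\theta')y=z^{\mathsf T}(I-\theta)z\ge(1-r)|z|^2\ge(1-r)|y|^2 .$$

(b) A unit vector of $\operatorname{Ran}Q_j'$ has the form $w=u_0+P_1u$, with $u_0\in R_{1j}$ and $u\in R_j\ominus R_{1j}$. By (3.4), $\|u\|\le\|u_0+u\|\le1/s_j$. Therefore
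$$\langle f,w\rangle=\langle Q_jf,u_0+u\rangle-\langle Q_1f,Q_1u\rangle\le\frac{\|Q_jf\|+\theta_{1j}\|Q_1f\|}{s_j}.$$
Take the supremum over $w$. ∎

Define the *straightening* $(\widetilde Q_1,\dots,\widetilde Q_N)$ recursively: $\widetilde Q_1=Q_1$, and $(\widetilde Q_2,\dots,\widetilde Q_N)$ is the straightening of $(Q_2',\dots,Q_N')$. A projection that commutes with $A$ and $B$ also commutes with $A\wedge B$. Together with (3.2) and (3.3), this gives the following facts by induction.

1. The $\widetilde Q_i$ commute with one another.
2. The straightening of $(Q_1,\dots,Q_k)$ is $(\widetilde Q_1,\dots,\widetilde Q_k)$.
3. The straightening of the dual system is $(I-\widetilde Q_i)$.
4. Straightening commutes with restriction to a common closed invariant subspace.

**Lemma 3.3.** *For an $r$-system and $f\in\mathcal H$, put $a_i=\|Q_if\|$. Then*
$$\sum_i\|\widetilde Q_if\|^2\le a^{\mathsf T}(I-\theta)^{-1}a\le\frac1{1-r}\sum_i\|Q_if\|^2 .$$

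*Proof.* The second inequality follows from $\lambda_{\max}(\theta)\le r$. We prove the first by induction, the case $N=1$ being an equality.

Put $a'_j=(a_j+\theta_{1j}a_1)/s_j$ for $j\ge2$. The Schur complement of the $(1,1)$ entry of $I-\theta$ is $\operatorname{diag}(s_j)(I-\theta')\operatorname{diag}(s_j)$. Hence
$$a^{\mathsf T}(I-\theta)^{-1}a=a_1^2+a'^{\mathsf T}(I-\theta')^{-1}a' .$$
By Lemma 3.2(b), $\|Q_j'f\|\le a_j'$. The matrix $(I-\theta')^{-1}=\sum_{n\ge0}\theta'^n$ has nonnegative entries. The induction hypothesis for $(Q'_j)$ therefore gives
$$\sum_{j\ge2}\|\widetilde Q_jf\|^2\le a'^{\mathsf T}(I-\theta')^{-1}a' .$$
Add $\|\widetilde Q_1f\|^2=a_1^2$. ∎

The next two lemmas are computations of Bochner–Garland type. On the external orthogonal sum $\mathcal G=\bigoplus_iR_i$, define
$$(Kg)_i=\sum_{j\ne i}(Q_iQ_j-Q_{ij})g_j .$$
Then
$$|\langle g,Kg\rangle|\le\sum_{i,j}\theta_{ij}\|g_i\|\|g_j\|\le r\|g\|^2 . \tag{3.5}$$

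**Lemma 3.4.** *Consider an $r$-system with arbitrary weights $p_i>0$. If $t\ge0$ and $f\in\sum_{p(S)\le t}F_S$, then $\|Lf\|\le(1+r)t\|f\|$.*

*Proof.* We use induction on $N$. The case $N=0$ is trivial. Let $L_i=\sum_{j\ne i}p_jQ_{ij}$, acting on $R_i$, and let $g=(p_iQ_if)_i\in\mathcal G$. Expanding the square gives
$$\|Lf\|^2=\|g\|^2+\langle g,Kg\rangle+\sum_ip_i\langle Q_if,L_iQ_if\rangle . \tag{3.6}$$

By Lemma 3.2(a) with $i$ in place of $1$, the family $(Q_{ij})_{j\ne i}$ is an $r$-system on $R_i$. Let $u\in F_S$. If $i\notin S$, then $Q_iu=0$. If $i\in S$, then $Q_{ij}Q_iu=Q_{ij}Q_ju=0$ for all $j\notin S$, so $Q_iu$ belongs to the space $F_{S\setminus\{i\}}$ of this smaller system.

Consequently $Q_if=0$ when $p_i>t$, and the induction hypothesis applies to $Q_if$ with $t-p_i$ when $p_i\le t$. In both cases
$$\langle Q_if,L_iQ_if\rangle\le(1+r)(t-p_i)\|Q_if\|^2 .$$
Inserting this and (3.5) in (3.6), we get
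$$\|Lf\|^2\le(1+r)\sum_i\big(p_i^2+p_i(t-p_i)\big)\|Q_if\|^2=(1+r)\,t\,\langle f,Lf\rangle .$$
The Cauchy–Schwarz inequality completes the induction. ∎

From now on we number the coordinates so that $p_1\ge\dots\ge p_N$, and put $\widetilde L=\sum_ip_i\widetilde Q_i$.

**Proof of Theorem 2.1.** (a) By Lemma 3.1, we may apply Lemma 3.3 to $Q_1,\dots,Q_k$. This gives
$$(1-r)\sum_{i\le k}\widetilde Q_i\le\sum_{i\le k}Q_i .$$
Multiply by $p_k-p_{k+1}\ge0$, where $p_{N+1}=0$, and sum over $k$. Do the same for the dual system. We obtain, for any $r$-system,
$$(1-r)\widetilde L\le L,\qquad(1-r)(I-\widetilde L)\le I-L . \tag{3.7}$$
This is the claim, with $\widetilde P_i=I-\widetilde Q_i$.

(b) A function of $x^S$ belongs to $F_S$, so Lemma 3.4 applies. For the last assertion, take the uniform scan and apply the first assertion to $f-\mu(f)$. ∎

To locate the spectrum we must relate the spaces $F_S$ to the joint eigenspaces
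$$\mathcal H_S=\operatorname{Ran}\prod_{i\in S}\widetilde Q_i\prod_{i\notin S}(I-\widetilde Q_i).$$
These form an orthogonal decomposition of $\mathcal H$, and $\widetilde L=p(S)$ on $\mathcal H_S$.

**Lemma 3.5.** *In an $r$-system, suppose $g\in\mathcal G$ satisfies $Q_{ij}g_i=Q_{ij}g_j$ for all $i\ne j$. Then there is $f\in\mathcal H$ with $Q_if=g_i$ for all $i$.*

*Proof.* Define $Df=(Q_if)_i$ on $\mathcal H$ and $Bu=(Q_{ij}(u_i-u_j))_{i<j}$ on $\mathcal G$. Then $BD=0$ and $D^*u=\sum_iu_i$. In $\|D^*u\|^2+\|Bu\|^2$ the cross terms $\langle u_i,Q_{ij}u_j\rangle$ cancel, leaving
$$\|D^*u\|^2+\|Bu\|^2=\|u\|^2+\langle u,Ku\rangle+\sum_{i\ne j}\|Q_{ij}u_i\|^2\ge(1-r)\|u\|^2 .$$
So $DD^*+B^*B$ is invertible, and $g=DD^*u+B^*Bu$ for some $u$. Since $Bg=0$, the vector $B^*Bu$ lies in $\ker B$. It is also orthogonal to $\ker B$, so it vanishes. Take $f=D^*u$. ∎

A *down-set* is a family $\mathcal D$ of subsets of $\{1,\dots,N\}$, possibly empty, that is closed under taking subsets. Put
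$$V_{\mathcal D}=\sum_{S\in\mathcal D}F_S,\qquad W_{\mathcal D}=\bigoplus_{S\notin\mathcal D}\mathcal H_S .$$
The next lemma is related to the decomposition theorems for subspace arrangements in [3, 5].

**Lemma 3.6.** *For an $r$-system and a down-set $\mathcal D$:*

*(a) $V_{\mathcal D}=\big(\sum_{S\notin\mathcal D}R_S\big)^\perp$;*

*(b) $V_{\mathcal D}+W_{\mathcal D}=\mathcal H$ and $V_{\mathcal D}\cap W_{\mathcal D}=\{0\}$.*

*Proof.* We use induction on $N$. The case $N=0$ is trivial. Superscripts $0$ and $1$ will refer to the restrictions of $(Q_j')_{j\ge2}$ to $M_1$ and $R_1$, which are $r$-systems by Lemma 3.2.

For $T\subset\{2,\dots,N\}$ we claim that
$$F^0_T=F_T,\qquad R^1_T=R_{T\cup\{1\}},\qquad F^1_T=Q_1F_{T\cup\{1\}},\qquad R^0_T=P_1R_T . \tag{3.8}$$
The first two identities follow from (3.2) and (3.3). For the third, note that $F_T^1$ consists of the $v\in R_1$ with $Q_{1j}v=0$ for all $j\notin T\cup\{1\}$. It therefore contains $Q_1F_{T\cup\{1\}}$. Conversely, given such a $v$, apply Lemma 3.5 to the subsystem $(Q_i)_{i\notin T}$ and $g=(v,0,\dots,0)$. This yields $f\in F_{T\cup\{1\}}$ with $Q_1f=v$. The fourth identity is the third for the dual system and the set $\{2,\dots,N\}\setminus T$.

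Consider the following down-sets on $\{2,\dots,N\}$:
$$\mathcal D_0=\{T:T\in\mathcal D\},\qquad\mathcal D_1=\{T:T\cup\{1\}\in\mathcal D\}.$$
Let $V^0,W^0\subset M_1$ and $V^1,W^1\subset R_1$ be the associated spaces. By (3.8) and the definition of the straightening,
$$V^0\subset V_{\mathcal D},\qquad Q_1V_{\mathcal D}=V^1,\qquad W_{\mathcal D}=W^0\oplus W^1 .$$

(a) Let $U$ be the right side of (a). If $S\in\mathcal D$ and $S'\notin\mathcal D$, there is $i\in S'\setminus S$. Then $F_S\subset M_i$ is orthogonal to $R_{S'}\subset R_i$. Hence $V_{\mathcal D}\subset U$.

The second and fourth identities in (3.8), together with the induction hypothesis, give
$$Q_1U\subset V^1,\qquad U\cap M_1\subset V^0 .$$
Given $f\in U$, choose $v\in V_{\mathcal D}$ with $Q_1v=Q_1f$. Then $f-v\in U\cap M_1\subset V^0$, so $f\in V_{\mathcal D}$. This proves (a), and shows also that $V_{\mathcal D}\cap M_1=V^0$.

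(b) Let $f\in\mathcal H$. By induction, $Q_1f=Q_1v+w$ for some $v\in V_{\mathcal D}$ and $w\in W^1$. Then $f-v-w\in M_1=V^0+W^0$, so $f\in V_{\mathcal D}+W_{\mathcal D}$.

If $f\in V_{\mathcal D}\cap W_{\mathcal D}$, then $Q_1f\in V^1\cap W^1=\{0\}$. Hence $f\in V^0\cap W^0=\{0\}$. ∎

**Proof of Theorem 2.2.** (a) We first check that $F_S$ is exactly the space of functions of $x^S$ on $\Omega$. This is clear if $\mu>0$ or $S=\{1,\dots,N\}$.

In general, let $x,y\in\Omega$ agree on $S$, and let $A$ be the complement of $S$. Run the coupling of [12] from $(x,y)$: both chains update the same index, now uniform in $A$, using an optimal coupling of the two conditional laws. The vector $e_m=(\mathbb E\,d(X_m^i,Y_m^i))_{i\in A}$ satisfies, entrywise,
$$e_m\le\Big(I-\frac{I-C_A}{|A|}\Big)e_{m-1},$$
where $C_A$ is the principal submatrix of $C$ on $A$. This nonnegative matrix has spectral radius less than one by (H), so $e_m\to0$. Since $E$ is finite, the chains meet with positive probability. They stay in $\Omega$, and any $f\in F_S$ is constant along each of them. Thus $f(x)=f(y)$.

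It follows that $\dim F_S=|\Omega_S|$. Lemma 3.6(b) gives
$$\dim V_{\mathcal D}=\sum_{T\in\mathcal D}\dim\mathcal H_T . \tag{3.9}$$
Take for $\mathcal D$ the family of all subsets of $S$. Möbius inversion then gives $h_S=\dim\mathcal H_S$. In particular, $h_S\ge0$ and $\sum_Sh_S=|\Omega|$.

Taking instead the proper subsets of $S$ shows that $h_S$ is the dimension of $F_S/\sum_{j\in S}F_{S\setminus\{j\}}$. The corresponding quotient of the space of all functions on $E^S$ has dimension $(q-1)^{|S|}$, and restriction to $\Omega_S$ maps it onto this one. Hence $h_S\le(q-1)^{|S|}$.

(b) By the proof of (a), the $t_a$ are the eigenvalues of $\widetilde L$. From (3.7) and the min–max principle,
$$\lambda_a\ge(1-r)t_a .$$
Let $\mathcal D=\{S:p(S)\le t_a\}$. By (3.9), $\dim V_{\mathcal D}\ge a$. By Lemma 3.4, $\langle f,Lf\rangle\le(1+r)t_a\|f\|^2$ on $V_{\mathcal D}$. Hence
$$\lambda_a\le(1+r)t_a .$$
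This comparison of $L$ with $\widetilde L$ is valid for every finite-dimensional $r$-system. For the dual system it compares $I-L$ with $I-\widetilde L$, and gives $|\lambda_a-t_a|\le r(1-t_a)$. ∎

**Proof of Theorem 2.3.** (a) We use the following criterion. Suppose that $\mathcal H=V+W$ for subspaces $V,W$, and that for some $\varepsilon>0$,
$$\langle v,(L-\lambda)v\rangle\le-\varepsilon\|v\|^2\quad(v\in V),\qquad\langle w,(L-\lambda)w\rangle\ge\varepsilon\|w\|^2\quad(w\in W).$$
Then $\lambda$ is not in the spectrum of $L$. Indeed, for $f=v+w\ne0$ we have $w\ne v$ and
$$\langle(L-\lambda)f,w-v\rangle\ge\varepsilon(\|v\|^2+\|w\|^2)\ge\varepsilon\|f\|\,\|w-v\|.$$
So the self-adjoint operator $L-\lambda$ satisfies $\|(L-\lambda)f\|\ge\varepsilon\|f\|$, and is invertible.

Since $0\le L\le I$, it suffices to consider $\lambda\in[0,1]$ outside $\bigcup_SJ_r(p(S))$. There are consecutive values $t<t'$ of $p(S)$ such that
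$$\max J_r(t)<\lambda<\min J_r(t').$$
Let $\mathcal D=\{S:p(S)\le t\}$. There are three cases.

If $t'\le1/2$, then $(1+r)t<\lambda<(1-r)t'$. The criterion applies to $V_{\mathcal D}$ and $W_{\mathcal D}$, by Lemma 3.4, (3.7) and Lemma 3.6(b).

If $t\ge1/2$, apply the first case to the dual system and $1-\lambda$.

If $t<1/2<t'$, then $(1+r)t<\lambda<1-(1+r)(1-t')$. Take $V=V_{\mathcal D}$, and let $W$ be the closure of $\sum_{p(S)\ge t'}R_S$. By Lemma 3.6(a), $\mathcal H=V\oplus W$. Lemma 3.4 gives the required bound on $V$. Applied to the dual system, it gives
$$\langle w,(I-L)w\rangle\le(1+r)(1-t')\|w\|^2\qquad(w\in W).$$
The criterion applies again.

(b) Fix $k$, put $l=\min(k,N-k)$, and let $\alpha\in[0,s]$. Form $l$ disjoint pairs of coordinates, each with law $(1+\alpha xy)/4$ on $\{-1,1\}^2$. Let the remaining coordinates be uniform, and let all these blocks be independent. For the discrete metric, $r_1=r_\infty\le\alpha$.

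On a pair $\{i,j\}$ we have
$$(Q_i+Q_j)(x^i\pm x^j)=(1\mp\alpha)(x^i\pm x^j).$$
Multiply these functions over the $l$ pairs, using the same sign in each. Multiply also by $k-l$ unpaired coordinates, which is possible because $k-l\le N-2l$. The product is an eigenfunction of $I-P$ with eigenvalue $(k\mp\alpha l)/N$. These values cover $J_s(k/N)$. ∎

**Proof of Corollary 2.4.** (a) Take the span of the eigenvectors with $t_a\ge k/N$. Its codimension is $\sum_{|S|<k}h_S$. By Theorem 2.2, this is at most the stated number, and $0\le P\le1-k(1-r)/N$ on the subspace.

(b) By reversibility, the left side equals $\operatorname{tr}P^{2m}-1$. Theorem 2.2 gives
$$\operatorname{tr}P^{2m}\le\sum_Sh_S\,e^{-2m(1-r)|S|/N}\le\Big(1+(q-1)e^{-2m(1-r)/N}\Big)^N .\qquad∎$$

## References

[1] S. Bravyi, M. B. Hastings and S. Michalakis, Topological quantum order: stability under local perturbations. *J. Math. Phys.* 51 (2010), 093512.

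[2] G. Chandrasekaran, J. Gaitonde, A. Moitra and A. Vasilyan, Low-degree learning from localization schemes. arXiv:2604.06109.

[3] J. Dymara and T. Januszkiewicz, Cohomology of buildings and their automorphism groups. *Invent. Math.* 150 (2002), 579–627.

[4] J. Gaitonde, M. Hopkins, T. Kaufman, S. Lovett and R. Zhang, Eigenstripping, spectral decay, and edge-expansion on posets. arXiv:2205.00644.

[5] Z. Grinbaum-Reizes and I. Oppenheim, Curvature criterion for vanishing of group cohomology. *Groups Geom. Dyn.* 16 (2022).

[6] M. Kassabov, Subspace arrangements and property T. *Groups Geom. Dyn.* 5 (2011), 445–477; arXiv:0911.1983.

[7] T. Kaufman and I. Oppenheim, High order random walks: beyond spectral gap. *Combinatorica* 40 (2020), 245–281.

[8] J. Leake and A. Li, Beyond the Bochner method: optimal spectral gaps for block dynamics of spin systems like the $O(N)$ model. arXiv:2611.05228.

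[9] J. Leake and S. Oveis Gharan, Trickle-down theorems via C-Lorentzian polynomials II: pairwise spectral influence and improved Dobrushin's condition. arXiv:2510.06549.

[10] E. Milman, Spectral estimates, contractions and hypercontractivity. *J. Spectr. Theory* 8 (2018), 669–714.

[11] R. A. Minlos, Invariant subspaces of the stochastic Ising high temperature dynamics. *Markov Process. Related Fields* 2 (1996), 263–284.

[12] N.-Y. Wang, Convergence rates of the random scan Gibbs sampler under the Dobrushin's uniqueness condition. *Electron. Commun. Probab.* 22 (2017).

[13] L. Wu, Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.* 34 (2006), 1960–1989.
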